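# THE DEPTH OF NONLINEAR FUNCTION-ON-FUNCTION ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The function-on-function additive model maps curves to curves, so it can be composed with itself. We ask how many such layers are needed. For real-analytic kernels, and for Gevrey kernels of any fixed order, we prove that $L+1$ layers express strictly more than $L$ layers, for every $L$. On uniformly bounded curves, this infinite hierarchy is nevertheless contained in the two-layer models with infinitely differentiable kernels, and one fixed first layer serves for all of it. Consequently, for bounded, fully observed predictors and independent noise of finite variance, a version of signal compression estimates each model in the hierarchy with squared prediction error $O_p(n^{-m/(m+1)})$, where $m\ge2$ is the order of the penalty. The reduction to two layers does not extend to all infinitely differentiable kernels. For an explicit three-layer model, the error of two-layer approximations decays more slowly than any negative power of their Sobolev norm.

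*Key words and phrases:* Additive model, depth hierarchy, function-on-function regression, functional neural network, Gevrey class, signal compression.

## 1. Introduction

Regression on curves has moved steadily from linear to nonlinear specifications. For a scalar response, Müller, Wu and Yao (2013) and McLean et al. (2014) replaced the linear integrand by an unknown surface. Scheipl, Staicu and Greven (2015), Kim et al. (2018) and Qi and Luo (2019) studied the version with a functional response,

$$Y(t)=\mathcal A_F(X)(t)+\varepsilon(t),\qquad \mathcal A_F(X)(t)=\int_0^1F(X(s),s,t)\,ds,\quad 0\le t\le1, \tag{1.1}$$

where we absorb the intercept into the kernel $F$. Qi and Luo (2019) fit (1.1) by signal compression, which rests on a generalized eigenvalue problem. Optimal prediction rates for additive models are given by Wang and Ruppert (2015) and Reimherr, Sriperumbudur and Taoufik (2018).

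Model (1.1) allows no interaction between values of $X$ at different times. Because its output is a curve, one can add interactions by iterating it:

$$Y=\Phi(X)+\varepsilon,\qquad \Phi=\mathcal A_{F_L}\circ\cdots\circ\mathcal A_{F_1}. \tag{1.2}$$

We call each $\mathcal A_{F_l}$ a layer and $L$ the depth. Models with hidden curves have been proposed by Rao and Reimherr (2023) and Luo and Qi (2024). Does every new layer enlarge the model, or is there a depth after which nothing is gained?

Universal approximation theorems show that shallow models are dense (Chen and Chen (1995); Luo and Qi (2024)), which leads to consistent estimators (Hsing, Huang and Morimoto (2026)). Density does not control the smoothness of the kernels, on which convergence rates depend. Kolmogorov's (1957) exact representation of multivariate functions has a similar difficulty; see Schmidt-Hieber (2021). For finite networks, Eldan and Shamir (2016) and Daniely (2017) separated two layers from three, and Telgarsky (2016) separated widely different depths. Those bounds count units, whereas one hidden curve already contains a continuum of units. We know of no earlier result that separates all consecutive depths in (1.2).

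Let $\mathcal M_L(\mathcal R)$ be the set of compositions of at most $L$ layers with kernels in a class $\mathcal R$, acting on curves bounded by one. Let $\mathcal G_\sigma$ be the Gevrey class of order $\sigma\ge1$, where $\sigma=1$ gives the real-analytic kernels. Our main result is

$$\mathcal M_1(\mathcal G_\sigma)\subsetneq\mathcal M_2(\mathcal G_\sigma)\subsetneq\mathcal M_3(\mathcal G_\sigma)\subsetneq\cdots\subset\mathcal M_2(C^\infty)\subsetneq\mathcal M_3(C^\infty). \tag{1.3}$$

In the middle inclusion the first layer can be fixed in advance. After one known transformation of the predictor, every deep model with Gevrey kernels is therefore exactly of the form (1.1), with a smooth kernel.

For the infinite hierarchy, we construct an analytic layer that multiplies an infinite matrix by itself. We then show that high derivatives of any shallow model are too close to matrices of low rank to match its iterates. The rank measure and the matrix pattern are due to Limaye, Srinivasan and Tavenas (2021), who built on Nisan and Wigderson (1997) to prove lower bounds and a depth hierarchy for finite algebraic circuits. Our contribution in this step is the passage to a continuum of units.

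Section 2 treats one predictor curve and Section 3 treats several. Section 4 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Compositions with One Functional Predictor

Let $\mathcal X=\{X\in C[0,1]:\|X\|_\infty\le1\}$. Kernels are defined on $\mathbb R\times[0,1]^2$, and members of $\mathcal M_L(\mathcal R)$ are regarded as maps on $\mathcal X$. The class $\mathcal G_\sigma$ is defined by the following condition.

**Condition 1.** *The kernel is infinitely differentiable, and for each bounded set there is a constant $C$ such that all partial derivatives of order $j$ are bounded there by $C^{j+1}(j!)^\sigma$, for all $j\ge0$.*

### 2.1. A strict hierarchy of depths

A Sidon sequence is a sequence of distinct positive integers $c_1,c_2,\ldots$ whose sums $c_u+c_v$, $u\le v$, are all different. Greedy selection gives one with $c_u\le u^3$. List the pairs $i<j$ of positive integers in increasing order of $j$, and put $a_{ij}=4c_u+1$ for the $u$th pair. Then $a_{ij}\le5j^6$, so the kernel

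$$Q(x,s,t)=2x^2\sum_{i<j<l}e^{-i^7-j^7-l^7}\cos\{\pi(a_{ij}+a_{jl})s\}\cos(\pi a_{il}t) \tag{2.1}$$

is an entire function. Write $\mathcal A_Q^r$ for the $r$-fold iterate of $\mathcal A_Q$.

**Theorem 1.** *For every $L\ge1$ and $0<\theta<1$, there is an integer $r$ such that the following holds for all sufficiently large integers $W$. Let $\Psi$ be a composition of at most $L$ layers. Suppose each kernel is a polynomial of degree at most $W$ in $t$, and its $x$-derivatives of orders $0,\ldots,2^r+1$ are continuous and bounded by $\exp(W^{\theta/2})$. Then*

$$\sup_{\|X\|_\infty\le1/W}\|\Psi(X)-\mathcal A_Q^r(X)\|_\infty\ge\exp(-W^\theta). \tag{2.2}$$

With $r$ layers of the same kind, the error is at most $e^{-W}$ for large $W$: cut off $Q$ smoothly in $x$ and truncate its Taylor series in $t$. Theorem 1 has the following consequences for exact representation.

**Theorem 2.** *Let $\sigma\ge1$.*

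*(i) For every $L\ge1$, some member of $\mathcal M_{L+1}(\mathcal G_\sigma)$ agrees with no member of $\mathcal M_L(\mathcal G_\sigma)$ on any neighborhood of the zero curve.*

*(ii) For small $X$, let $V$ be the unique small solution of $V=X+\mathcal A_Q(V)$. The map $X\mapsto V-X$ agrees near zero with no member of $\bigcup_L\mathcal M_L(\mathcal G_\sigma)$.*

These maps are continuous, so they also fail to agree almost surely whenever the support of the predictor contains a neighborhood of zero. By part (ii), one additive layer with feedback can exceed every finite depth.

### 2.2. Reduction to two layers

The hierarchy disappears if the competing kernels need only be infinitely differentiable.

**Theorem 3.** *There is a kernel $F_0\in C^\infty$, with $|F_0|\le1$, that has the following property. For every $L\ge1$, $\sigma\ge1$ and $\Phi\in\mathcal M_L(\mathcal G_\sigma)$, there is a kernel $H\in C^\infty$ such that*

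$$\Phi(X)(t)=\int_0^1H(Z(u),u,t)\,du,\qquad Z=\mathcal A_{F_0}(X), \tag{2.3}$$

*for all $X\in\mathcal X$ and $0\le t\le1$.*

The kernel $F_0$ is given in (S.6). The proof expands $\Phi$ in infinitely many variables of rapidly decreasing importance, an idea familiar from parametric differential equations (Cohen, DeVore and Schwab (2011)).

### 2.3. The limit of the reduction

Condition 1 in Theorem 3 cannot be weakened to infinite differentiability. Let $g_1,g_2,\ldots$ be shifted and rescaled copies of one smooth function, with $\int g_j=0$ and $\int g_j^2=1$, supported in disjoint subintervals of $[1/8,3/8]$ of lengths $1/(8j^2)$. Put $\bar g_j(s)=g_j(s-1/2)$ and $w_j=\exp\{-(\log j)^{3/2}\}$. Define

$$\xi_j=-\int_0^1g_j'X,\qquad \eta_j=-\int_0^1\bar g_j'X,\qquad q(X)=\sum_{j\ge1}w_j\xi_j\eta_j,$$

$$\Phi^*(X)(t)=h\{q(X)\},\qquad h(x)=\sum_{d\ge1}e^{-(\log d)^2}\cos(8\pi x/w_d).$$

This is a quadratic model with a smooth link. We also define the random curve

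$$X^*(s)=\sum_j\Big(\xi_j\int_0^sg_j+\eta_j\int_0^s\bar g_j\Big),$$

whose scores $\xi_j,\eta_j$ are independent with the triangular density on $[-1,1]$. It takes values in $\mathcal X$.

**Theorem 4.** *The map $\Phi^*$ belongs to $\mathcal M_3(C^\infty)$ but not to $\mathcal M_2(C^\infty)$. Moreover, let $X$ be $X^*$ or a standard Brownian motion, and let $R$ be sufficiently large. For every continuous $F$ with $|F|\le1$, and every $H$ that is absolutely continuous in $x$ with $\|H\|_{L^2}+\|\partial_xH\|_{L^2}\le R$ on $[-1,1]\times[0,1]^2$,*

$$\mathrm E\|\Phi^*(X)-\mathcal A_H\circ\mathcal A_F(X)\|_{L^2}^2\ge\exp\{-3(\log\log R)^2\}. \tag{2.4}$$

No smoothness is required of the first layer. The proof uses a continuous analogue of the inner-product argument of Hajnal et al. (1993).

### 2.4. Estimation and asymptotic theory

Let $(X_i,Y_i)$, $1\le i\le n$, be independent, fully observed copies of $(X,Y)$, where $Y=\Phi(X)+\varepsilon$. Put $Z_i=\mathcal A_{F_0}(X_i)$. For $G$ in the Sobolev space $H^m([-1,1]\times[0,1])$, with integer $m\ge2$, let $r_i(G)=\int_0^1G(Z_i(u),u)\,du$ and

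$$\widehat\Lambda(G)=\Big\|\frac1n\sum_ir_i(G)Y_i\Big\|_{L^2}^2,\qquad \widehat\Sigma_\lambda(G,\widetilde G)=\frac1n\sum_ir_i(G)r_i(\widetilde G)+\lambda\langle G,\widetilde G\rangle_{H^m}.$$

Let $\widehat G_1,\ldots,\widehat G_K$ successively maximize $\widehat\Lambda$, subject to being orthonormal for $\widehat\Sigma_\lambda$. With $Z=\mathcal A_{F_0}(X)$, define

$$\widehat\phi_k=\frac1n\sum_ir_i(\widehat G_k)Y_i,\qquad \widehat\Phi(X)(t)=\sum_{k=1}^K\widehat\phi_k(t)\int_0^1\widehat G_k(Z(u),u)\,du.$$

This follows Qi and Luo (2019), except that we omit centering, allow any order $m$, and replace their second smoothing step by the formula for $\widehat\phi_k$. It is a reduced-rank ridge estimator (Mukherjee and Zhu (2011)). Let $\mathcal E_n$ be the conditional expectation of $\|\widehat\Phi(X)-\Phi(X)\|_{L^2}^2$ for a new curve $X$, given the sample.

**Theorem 5.** *Suppose $X$ takes values in $\mathcal X$, and $\varepsilon$ is independent of $X$ with mean zero and $\mathrm E\|\varepsilon\|_{L^2}^2<\infty$. Take $\lambda=n^{-m/(m+1)}$ and $K\ge n^a$ for some $a>0$.*

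*(i) If $\Phi\in\mathcal M_L(\mathcal G_\sigma)$ for some $L$ and $\sigma$, then $\mathcal E_n=O_p(n^{-m/(m+1)})$.*

*(ii) If $\Phi=\Phi^*$ and $X=X^*$, then $\mathcal E_n\ge\exp\{-3(\log\log n)^2\}$ with probability tending to one.*

In part (i), the exponent is arbitrarily close to one for large $m$, and the estimator uses no knowledge of $L$, $\sigma$ or the law of $X$. Given Theorem 3, the proof follows the usual analysis of ridge regression (Caponnetto and De Vito (2007)). Zhang, Lee and Jordan (2016) used a related idea to learn finite networks by kernel methods.

## 3. Compositions with Multiple Functional Predictors

We now allow $p$ predictors and any finite number of hidden curves. A curve has depth at most $L\ge1$ if it is a finite sum of terms $\mathcal A_F(Z)$, where each $Z$ is a predictor or, when $L>1$, a curve of depth at most $L-1$. Let $\mathcal M_L^{(p)}(\mathcal R)$ be the resulting set of maps on $\mathcal X^p$, with kernels in $\mathcal R$. With $\mathcal R=\mathcal G_1$, these sets include the networks of Rao and Reimherr (2023) that have a linear output layer and analytic activations, weights and biases.

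**Theorem 6.** *For every $p\ge1$ and $\sigma\ge1$, the chain* (1.3) *holds with $\mathcal M_L^{(p)}$ in place of $\mathcal M_L$. There is one curve $Z=\sum_{j=1}^p\mathcal A_{F_{0j}}(X_j)$, with $|Z|\le1$ and $C^\infty$ kernels depending only on $p$, such that every member of every $\mathcal M_L^{(p)}(\mathcal G_\sigma)$ equals $\mathcal A_H(Z)$ for some $H\in C^\infty$. Theorem* 5(i) *holds for these models with this $Z$.*

Thus, within a Gevrey class, adding hidden curves cannot in general make up for a missing layer.

## 4. Discussion

The depth that a regression requires depends on the regularity assumed of its kernels. Every depth occurs in each Gevrey class, yet all these models become additive after one smooth transformation of the predictor.

The two separations differ in statistical meaning. The gap in Theorem 1 concerns very small errors, and Theorem 5(i) shows that it does not prevent two layers from attaining nearly parametric rates. The gap in Theorem 4 rules out every polynomial rate for two-layer fits whose Sobolev norm grows polynomially in $n$.

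The maps $\mathcal A_Q^r$ are explicit, but the map separating two consecutive depths is obtained by contradiction. The constants in Theorem 5 depend on $\Phi$ and may be very large, and we make no claim about finite-sample performance. We have not decided whether $\mathcal M_3(C^\infty)\ne\mathcal M_4(C^\infty)$. Related questions for finite networks meet open problems about threshold circuits (Vardi and Shamir (2020)).

## Supplementary Materials

Positive constants $C$ and $c$ may change from line to line, and $\mathrm i$ is the imaginary unit.

### S1. Two facts about Gevrey functions

Call a map between Banach spaces Gevrey if, on each bounded set, its $j$th derivative has norm at most $C^{j+1}(j!)^\sigma$ for all $j$.

**(G1)** Compositions and products of Gevrey maps are Gevrey. This follows from Faà di Bruno's formula and the identity $\sum_{\mathcal P}|\mathcal P|!\prod_{B\in\mathcal P}|B|!=2^{j-1}j!$, where $\mathcal P$ runs over the partitions of $\{1,\ldots,j\}$.

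**(G2)** The $v$th Fourier coefficient of a periodic Gevrey function has norm at most $C\exp(-c|v|^{1/\sigma})$, with constants depending only on the Gevrey bounds. To see this, integrate by parts $j$ times and optimize over $j$. Substituting a cosine and using (G1) gives the same bound for Chebyshev coefficients on a compact interval.

### S2. Proof of Theorem 1

Let $b$ be a large integer and $b'=\lfloor b/\sqrt2\rfloor$. Each index $i\in\{1,\ldots,k\}$ is labeled positive or negative, and carries a binary string $z_i$ of length $b$ or $b'$, respectively.

An *array* on a nonempty set $S$ of indices is a real function of $(z_i)_{i\in S}$. View it as a matrix, with the positive strings indexing rows and the negative strings indexing columns. Define

$$\rho(T)=\frac{\operatorname{rank}T}{(\text{number of rows}\times\text{number of columns})^{1/2}}.$$

Then $\rho$ is subadditive, and multiplicative for products of arrays on disjoint sets. If $S$ has $u$ positive and $v$ negative indices, then

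$$\rho(T)\le2^{-|ub-vb'|/2}\le1. \tag{S.1}$$

Fix $\gamma>0$. An array has depth $0$ if it is zero or $|S|=1$. It has depth $\Delta$ if it is a sum of at most $2^{\gamma b}$ products $\prod_{B\in\mathcal P}T_B$, where each $\mathcal P$ is a partition of $S$ and each $T_B$ has depth $\Delta-1$. These classes increase with $\Delta$ and are closed under scalar multiplication. The next lemma is a qualitative form of the bound of Limaye, Srinivasan and Tavenas (2021).

**Lemma 1.** *For all $\gamma,A>0$ and $\Delta\ge0$, there are $k_0$ and $b_0$ such that, for $b\ge b_0$ and any labeling, every array of depth $\Delta$ with $|S|\ge k_0$ has $\rho\le2^{-Ab}$.*

*Proof.* For $\Delta=0$ take $k_0=2$. For $\Delta\ge1$, let $k'$ be the value of $k_0$ for $\Delta-1$ and $A+\gamma$. Since $\sqrt2$ is irrational, there is $\epsilon>0$ such that $|ub-vb'|\ge2\epsilon b$ for all large $b$, whenever $0<u+v<k'$.

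Consider one product. If some block has at least $k'$ elements, the product has $\rho\le2^{-(A+\gamma)b}$. Otherwise there are at least $|S|/k'$ blocks, each with $\rho\le2^{-\epsilon b}$ by (S.1). The same bound then holds once $|S|\ge k'(A+\gamma)/\epsilon$. Summing over the products proves the lemma. ∎

Take $\gamma=33/\theta$. Choose $r$ so that $k=2^r$ is at least the value of $k_0$ for $\Delta=L$ and $A=2$. Put

$$b=\lfloor(\theta/32)\log_2W\rfloor,\qquad N=(k+1)4^b\le(k+1)W^{\theta/16}.$$

Constants below do not depend on $W$ or $\Psi$. Suppose that (2.2) fails.

*Step 1: the layer multiplies matrices.* For a finite, strictly upper triangular matrix $M$, let $X_M(s)=\sum_{i<j}M_{ij}\cos(\pi a_{ij}s)$. Sums of two frequencies are $2$ modulo $4$, and differences are $0$ modulo $4$. The Sidon property therefore gives

$$\int_0^1X_M(s)^2\cos\{\pi(a_{ij}+a_{jl})s\}\,ds=\tfrac12M_{ij}M_{jl}.$$

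Hence $\mathcal A_Q(X_M)=X_{DMDMD}$, where $D=\operatorname{diag}(e^{-i^7})$. It follows that $\mathcal A_Q^r(X_M)(0)$ is the sum of the entries of a product of $k$ copies of $M$ and $3(k-1)$ copies of $D$.

*Step 2: an array of full rank.* Put $\ell_0=0$. If $\ell_{i-1}\ge b'$, label $i$ negative and put $\ell_i=\ell_{i-1}-b'$. Otherwise label $i$ positive and put $\ell_i=\ell_{i-1}+b$. Thus $0\le\ell_i<2b$.

A *state* is a pair $(i,v)$, where $0\le i\le k$ and $v$ is a binary string of length $\ell_i$. There are at most $N$ states, which we number in increasing order of $i$. Let $A_{i,z}$ be the zero-one matrix that leads from $(i-1,v)$ to $(i,v')$ when

- $i$ is positive and $v'$ is $v$ followed by $z$, or
- $i$ is negative and $v$ is $z$ followed by $v'$.

This matrix is strictly upper triangular, with at most one nonzero entry in each row.

Call $z=(z_1,\ldots,z_k)$ *accepted* if the concatenation of its negative strings is a prefix of the concatenation of its positive strings. This happens exactly when $A_{1,z_1}\cdots A_{k,z_k}\ne0$. For $M=\sum_ix_iA_{i,z_i}$, Step 1 gives

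$$\mathcal A_Q^r(X_M)(0)=x_1\cdots x_k\,P(z), \tag{S.2}$$

where $P(z)\ge\exp(-3kN^7)$ if $z$ is accepted and $P(z)=0$ otherwise.

The columns of $P$ have disjoint, nonempty supports. So $P$ has full column rank, and its singular values are at least $\exp(-3kN^7)$. Every array of this shape with full column rank has $\rho=2^{-\ell_k/2}\ge2^{-b}$.

*Step 3: derivatives of $\Psi$ have low rank.* Let $e_{i,z}$ be the Taylor polynomial of degree $W$ of $X_{A_{i,z}}$. For large $W$, the error on $[0,1]$ is at most $N(5\pi N^6)^{W+1}/(W+1)!\le e^{-W}$, and $\|e_{i,z}\|_\infty\le2N$.

Feed the curve $Z_0=\sum_ix_ie_{i,z_i}$ into $\Psi$. Let $Z_l$ be the output of layer $l$, and $Z_l^0$ its value at $x=0$. Let $T_S^l(t)$ be the array of mixed derivatives of $Z_l(t)$ with respect to $(x_i)_{i\in S}$ at $x=0$. Each $T_S^0(t)$ has depth $0$, and Faà di Bruno's formula gives

$$T_S^l(t)=\sum_{\mathcal P}\int_0^1\partial_x^{|\mathcal P|}F_l(Z^0_{l-1}(s),s,t)\prod_{B\in\mathcal P}T_B^{l-1}(s)\,ds, \tag{S.3}$$

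where $\mathcal P$ runs over the partitions of $S$.

All entries of $T_B^{l-1}(s)$ are polynomials in $s$ of degree at most $W$, so the product has degree at most $kW$. By Lagrange interpolation, the integral is a linear combination of the values of the product at $kW+1$ fixed points. The coefficients do not depend on $z$.

Thus (S.3) is a sum of at most $CW$ products, and $CW\le2^{\gamma b}$ for large $W$. By induction, $T_S^l(t)$ has depth $l$. Let $T$ be this array for the last layer, with $S=\{1,\ldots,k\}$ and $t=0$. Lemma 1 gives $\rho(T)\le2^{-2b}$.

*Step 4: comparison.* Put $\tau=\exp(-W^{3\theta/4})$. For $x\in[0,\tau]^k$ and large $W$, we have $\|Z_0\|_\infty\le1/W$. Since $\mathcal A_Q^r$ is Lipschitz on $\mathcal X$, (S.2) and the failure of (2.2) give

$$|\Psi(Z_0)(0)-x_1\cdots x_kP(z)|\le2\exp(-W^\theta).$$

Take the mixed difference over $\{0,\tau\}^k$ and divide by $\tau^k$. This shows that the average of $\partial_{x_1}\cdots\partial_{x_k}\Psi(Z_0)(0)$ over the cube is within $2^{k+1}\tau^{-k}\exp(-W^\theta)$ of $P(z)$.

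By the chain rule, the derivatives of order $k+1$ are at most $CN^{k+1}\exp(CW^{\theta/2})$. So the same average is within $C\tau N^{k+1}\exp(CW^{\theta/2})$ of $T(z)$. For large $W$,

$$|T(z)-P(z)|\le\exp(-W^{3\theta/4}/2).$$

There are at most $W^k$ entries, and $N^7=o(W^{\theta/2})$. Hence the operator norm of $T-P$ is less than $\exp(-3kN^7)$. By Step 2, $T$ has full column rank and $\rho(T)\ge2^{-b}$. This contradicts Step 3. ∎

### S3. Proof of Theorem 2

Fix $L$, put $\theta=1/(2\sigma)$, and take $r$ from Theorem 1. Let $\Phi\in\mathcal M_L(\mathcal G_\sigma)$. Multiply its kernels by a smooth cutoff in $x$ that equals one on the ranges of all input and hidden curves. Then truncate their Chebyshev series in $t$ at degree $W$.

The $x$-derivatives of any fixed order of the new kernels are $O(W)$. By (G2), each kernel changes by at most $C\exp(-cW^{1/\sigma})$. The cut-off kernels are Lipschitz in $x$, so the new composition is within $C\exp(-cW^{1/\sigma})$ of $\Phi$ on $\mathcal X$. By Theorem 1, $\Phi$ cannot agree with $\mathcal A_Q^r$ near zero.

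(i) Suppose every member of $\mathcal M_{L+1}(\mathcal G_\sigma)$ agreed near zero with a member of $\mathcal M_L(\mathcal G_\sigma)$. In any longer composition, we could then replace the first $L+1$ layers by at most $L$ layers, without changing it near zero. Finitely many replacements would reduce $\mathcal A_Q^r$ to depth $L$, a contradiction.

(ii) For small $X$, the iteration $V\mapsto X+\mathcal A_Q(V)$ is a contraction on a small ball, and its limit is Lipschitz in $X$. Take $X=X_M$ with $M$ as in (S.2). By Step 1, the limit is $X_{M'}$, where $M'$ is a sum over binary trees. A tree with $j$ leaves contributes a product of $j$ copies of $M$ and $3(j-1)$ copies of $D$, which vanishes if $j>k$.

Thus $(V-X)(0)$ has degree at most one in each $x_i$. Its coefficient of $x_1\cdots x_k$ is at least $\exp(-3kN^7)$ if $z$ is accepted, and zero otherwise. The mixed difference in Step 4 removes all other monomials. Hence (2.2) holds for this map for every $L$ and $\theta$, and the truncation argument above applies. ∎

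### S4. Proof of Theorem 3

We may assume $\sigma>1$. Put $\kappa=1/(2\sigma)$. Fix an integer $r\ge0$ and write $\|\cdot\|$ for the norm of $C^r[0,1]$. Constants may depend on $r$, but the functions we construct do not.

*Step 1: coordinates.* Let $\psi_1,\psi_2,\ldots$ be the products of Chebyshev polynomials on $[-2,2]\times[0,1]$, ordered by the larger of their two degrees. Put $y_j(X)=\int_0^1\psi_j(X(s),s)\,ds\in[-1,1]$. By (G2), $F_1=\sum_j\psi_j(x,s)f_j(t)$ with $\|f_j\|\le C\exp(-cj^\kappa)$. Therefore $\Phi(X)=f\{y(X)\}$, where

$$f(y)=\mathcal A_{F_L}\circ\cdots\circ\mathcal A_{F_2}\Big(\sum_jy_jf_j\Big),\qquad y\in[-\pi,\pi]^{\mathbb N}.$$

Each layer is a Gevrey map from $C^r[0,1]$ to itself. By (G1), for every multi-index $\alpha$,

$$\|\partial^\alpha f\|\le C^{|\alpha|+1}(|\alpha|!)^\sigma\prod_j\|f_j\|^{\alpha_j}.$$

Since $\sum_j1/(2j^2)<1$, the multinomial theorem gives $|\alpha|!\le\prod_j\alpha_j!(2j^2)^{\alpha_j}$. Hence

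$$\|\partial^\alpha f\|\le C\prod_j(\alpha_j!)^\sigma\beta_j^{\alpha_j},\qquad \beta_j=C\exp(-cj^\kappa). \tag{S.4}$$

*Step 2: a Fourier expansion.* Choose a Gevrey function $\chi$, with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. For a smooth function $g$ of one variable and an integer $v$, put

$$\mu_v(g)=\frac1{2\pi}\int_{-\pi}^\pi\big[g(0)+\chi(y)\{g(y)-g(0)\}\big]e^{-\mathrm ivy}\,dy.$$

Then $g(y)=\sum_v\mu_v(g)e^{\mathrm ivy}$ for $|y|\le1$. Also $\|\mu_v(g)\|\le\sup\|g\|$ and $\mu_0(1)=1$.

Suppose $\|g^{(u)}\|\le A(u!)^\sigma\beta_j^u$ for all $u\ge1$. Then $\chi\{g-g(0)\}/(A\beta_j)$ has Gevrey bounds that do not depend on $A$ or $j$. By (G2),

$$\|\mu_v(g)\|\le CA\exp\{-c(j^\kappa+|v|^\kappa)\},\qquad v\ne0.$$

Let $\nu$ be a finitely supported integer sequence. Write $n_\nu$ for the size of its support, and put $E_\nu=\sum_{j:\nu_j\ne0}(j^\kappa+|\nu_j|^\kappa)$. For $J$ beyond the support, apply $\mu_{\nu_1},\ldots,\mu_{\nu_J}$ to $f(y_1,\ldots,y_J,0,\ldots)$, one variable at a time. Each operation commutes with derivatives in the other variables. By (S.4), the result has norm at most $C^{n_\nu+1}e^{-cE_\nu}$, a bound that is summable over $\nu$.

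The truncated functions converge uniformly to $f$, so these coefficients have limits $c_\nu$ as $J\to\infty$. Dominated convergence gives

$$f(y)=\sum_\nu c_\nu e^{\mathrm i\nu\cdot y}\quad\text{on }[-1,1]^{\mathbb N},\qquad \|c_\nu\|\le C^{n_\nu+1}e^{-cE_\nu}.$$

*Step 3: weights that do not depend on $\Phi$.* Put

$$\omega_\nu=\prod_{j:\nu_j\ne0}(2j|\nu_j|)^2,\qquad \delta_\nu=\omega_\nu^{-\log\log(3\omega_\nu)}.$$

Then $\Omega=\sum_\nu\omega_\nu^{-1}<\infty$, and $\delta_\nu\le C_A\omega_\nu^{-A}$ for every $A$.

We have $E_\nu\ge n_\nu^{1+\kappa}/2$, and $j,|\nu_j|\le E_\nu^{1/\kappa}$ on the support. So $\log\omega_\nu=O(E_\nu^{1/(1+\kappa)}\log E_\nu)$ as $E_\nu\to\infty$. Thus $n_\nu$, $\log\omega_\nu$ and $\log(1/\delta_\nu)$ are all $o(E_\nu)$. Only finitely many $\nu$ have $E_\nu$ below a given bound, so for every $A$,

$$\|c_\nu\|\le C_A(\delta_\nu/\omega_\nu)^A. \tag{S.5}$$

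*Step 4: the kernels.* Choose disjoint open intervals $I_\nu\subset[0,1]$ of lengths $(\Omega\omega_\nu)^{-1}$. Let $\vartheta_\nu$ be supported in $I_\nu$ and equal to one on its middle third. Let $\varrho_\nu$ be a probability density supported in that middle third. We obtain both by rescaling fixed smooth functions. With a fixed smooth cutoff $\chi_0$, equal to one on $[-1,1]$ and supported in $(-2,2)$, define

$$\begin{aligned}F_0(x,s,u)&=\chi_0(x)\sum_\nu\delta_\nu\vartheta_\nu(u)\sum_j\nu_j\psi_j(x,s),\\ H(x,u,t)&=\operatorname{Re}\sum_\nu\varrho_\nu(u)e^{\mathrm ix/\delta_\nu}c_\nu(t).\end{aligned} \tag{S.6}$$

Markov's inequality for polynomials gives $\|\psi_j\|_{C^r}\le Cj^{2r}$. The $\nu$th terms of the two series therefore have $C^r$ norms at most $C\delta_\nu\omega_\nu^{2r+1}$ and $C\omega_\nu^{r+1}\delta_\nu^{-r}\|c_\nu\|$. By Step 3, both are summable for every $r$. Hence $F_0,H\in C^\infty$.

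On the support of $\varrho_\nu$, we have $Z(u)=\delta_\nu\,\nu\cdot y(X)$. Therefore

$$\mathcal A_H(Z)=\operatorname{Re}\sum_\nu c_\nu e^{\mathrm i\nu\cdot y(X)}=\Phi(X).$$

The kernel $F_0$ is bounded and does not depend on $\Phi$, $L$ or $\sigma$. Rescaling it, and the first argument of $H$, gives $|F_0|\le1$. ∎

### S5. Proof of Theorem 4

Let $v$ be smooth, equal to $1$ on $[1/8,3/8]$ and to $-1$ on $[5/8,7/8]$. Put

$$F_1(x,s,t)=-x\sum_jw_j^{1/2}\big\{(g_j'+\bar g_j')(s)g_j(t)+(g_j'-\bar g_j')(s)\bar g_j(t)\big\},$$

$F_2=v(s)x^2/4$ and $F_3=h(x)$. Derivatives of $g_j$ of any fixed order grow polynomially in $j$, and $\sum_de^{-(\log d)^2}w_d^{-r}<\infty$ for every $r$. So all three kernels are smooth. The second hidden curve is the constant

$$\sum_jw_j\{(\xi_j+\eta_j)^2-(\xi_j-\eta_j)^2\}/4=q(X).$$

Thus $\Phi^*\in\mathcal M_3(C^\infty)$.

Put $\tau_d=8\pi/w_d$ and $U_d=\cos\{\tau_dq(X)\}$. Under either law, the scores are independent and identically distributed, normal or triangular. Their density is at most one and their characteristic function is nonnegative. Conditioning on the $\eta_j$ shows that the characteristic function $\varphi$ of $q(X)$ is also nonnegative. Hence

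$$\mathrm E[h\{q(X)\}U_d]=\tfrac12\sum_le^{-(\log l)^2}\{\varphi(\tau_l-\tau_d)+\varphi(\tau_l+\tau_d)\}\ge\tfrac12e^{-(\log d)^2}. \tag{S.7}$$

Next let $A$ and $B$ be functions of $X|_{[0,1/2]}$ and $X|_{[1/2,1]}$, respectively, with modulus at most one. Condition on $X(1/2)$ and on all scores with $j>d$. The two halves of $X$ are then independent, and the remaining scores keep their law. For Brownian motion this uses independence of increments and $\int g_j=0$.

The conditional expectation of $AB\,e^{\pm\mathrm i\tau_dq(X)}$ therefore has modulus

$$\Big|\iint A_1(\xi)B_1(\eta)\exp\Big(\pm\mathrm i\tau_d\sum_{j\le d}w_j\xi_j\eta_j\Big)\,d\xi\,d\eta\Big|,$$

where $|A_1|$ and $|B_1|$ are bounded by the joint density of $d$ scores. Their $L^2$ norms are at most one. By Plancherel's theorem, the modulus is at most $\prod_{j\le d}\{2\pi/(\tau_dw_j)\}^{1/2}\le2^{-d}$. Thus $|\mathrm E(ABU_d)|\le2^{-d}$.

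For $Z=\mathcal A_F(X)$, splitting the integral at $s=1/2$ shows that $e^{\mathrm i\tau Z(u)}$ has the form $AB$, for every real $\tau$. Expand $H(\cdot,u,t)$ in a cosine series on $[-1,1]$. By the Cauchy–Schwarz inequality, the sum of the absolute coefficients, integrated over $(u,t)$, is at most $CR$. Therefore

$$\Big|\mathrm E\Big\{U_d\int_0^1\mathcal A_H(Z)(t)\,dt\Big\}\Big|\le CR\,2^{-d}. \tag{S.8}$$

Take $d=\lceil2\log_2R\rceil$. For large $R$, the right side is at most $e^{-(\log d)^2}/4$. By (S.7) and $|U_d|\le1$, the left side of (2.4) is at least $e^{-2(\log d)^2}/16$. Since $\log d=\log\log R+O(1)$, this proves (2.4).

Finally, after a cutoff and a rescaling, any member of $\mathcal M_2(C^\infty)$ satisfies the assumptions of (2.4) for all large $R$. Taking $X=X^*$ shows that it differs from $\Phi^*$ on $\mathcal X$. ∎

### S6. Proof of Theorem 5

Let $\zeta\in H^m$ represent the functional $G\mapsto\int G(Z(u),u)\,du$. Its norm is bounded, by Sobolev embedding. Put

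$$\Sigma=\mathrm E(\zeta\otimes\zeta),\qquad \widehat\Sigma=\frac1n\sum_i\zeta_i\otimes\zeta_i,\qquad \widehat\Gamma=\frac1n\sum_iY_i\otimes\zeta_i,$$

and let a subscript $\lambda$ denote addition of $\lambda I$. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The vectors $\widehat\Sigma_\lambda^{1/2}\widehat G_k$ are leading right singular vectors of $U=\widehat\Gamma\widehat\Sigma_\lambda^{-1/2}$. Hence $\widehat\Phi(X)=\widehat B\zeta$, where $\widehat B\widehat\Sigma_\lambda^{1/2}$ is a best rank-$K$ approximation of $U$.

(i) By Theorem 3, $\Phi(X)=B\zeta$, with $\|B\|_2^2=\int\|H(\cdot,\cdot,t)\|_{H^m}^2dt<\infty$. Since $H$ is smooth, polynomial approximation in $t$ gives $B_K$ of rank at most $K$ with $\|B-B_K\|_2=O(K^{-A})$ for every $A$.

Divide the rectangle into a $J\times J$ grid. The functions orthogonal on each cell to all polynomials of degree below $m$ form a subspace of codimension at most $CJ^2$. On it, the Bramble–Hilbert lemma gives $\|G\|_\infty\le CJ^{1-m}\|G\|_{H^m}$. So the projection of $\zeta$ on this subspace has norm at most $CJ^{1-m}$. With $J=\lceil\lambda^{-1/(2m)}\rceil$,

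$$\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le CJ^2+CJ^{2-2m}/\lambda\le Cn\lambda.$$

The same bound holds for $\widehat\Sigma$. Now

$$U-B\widehat\Sigma_\lambda^{1/2}=-\lambda B\widehat\Sigma_\lambda^{-1/2}+\frac1n\sum_i\varepsilon_i\otimes\widehat\Sigma_\lambda^{-1/2}\zeta_i,$$

so $\mathrm E\|U-B\widehat\Sigma_\lambda^{1/2}\|_2^2\le C\lambda$. The best approximation property gives

$$\|(\widehat B-B)\widehat\Sigma_\lambda^{1/2}\|_2\le2\|U-B\widehat\Sigma_\lambda^{1/2}\|_2+C\|B-B_K\|_2=O_p(\lambda^{1/2}).$$

Put $\Delta_n=\lambda^{-1/2}\|\Sigma_\lambda^{-1/2}(\Sigma-\widehat\Sigma)\|_2$. The trace bound gives $\mathrm E\Delta_n^2\le C$. For any $G$, the numbers $x=\|\Sigma_\lambda^{1/2}G\|$ and $y=\|\widehat\Sigma_\lambda^{1/2}G\|$ satisfy $x^2\le y^2+\Delta_nxy$, so $x\le(1+\Delta_n)y$. Therefore

$$\mathcal E_n=\|(\widehat B-B)\Sigma^{1/2}\|_2^2\le(1+\Delta_n)^2\|(\widehat B-B)\widehat\Sigma_\lambda^{1/2}\|_2^2=O_p(\lambda).$$

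(ii) We have $\lambda\|\widehat B\|_2^2\le\|U\|_2^2\le n^{-1}\sum_i\|Y_i\|_{L^2}^2=O_p(1)$. With probability tending to one, the fitted kernel $\sum_k\widehat G_k\widehat\phi_k$ thus satisfies the assumption of (2.4) with $R=n$. ∎

### S7. Proof of Theorem 6

For the strict inclusions, set $X_2=\cdots=X_p=0$. For a fixed model, (S.3) acquires a sum over a fixed number of input curves. It still has $O(W)$ terms, and the derivative bounds change only by constants. The truncation argument of Section S3 then shows that no member of $\mathcal M_L^{(p)}(\mathcal G_\sigma)$ equals $\mathcal A_Q^r(X_1)$.

If depths $L$ and $L+1$ gave the same class, replacing hidden curves one at a time would reduce every depth to $L$. This contradicts the previous paragraph.

If $\Psi\in\mathcal M_2^{(p)}(C^\infty)$, then $\int\Psi(t)\,dt$ is a finite sum of terms of the kind in (S.8). A term acting directly on a predictor corresponds to an outer kernel linear in $x$. Under the law of $X^*$, the expectation of $U_d\int\Psi(t)\,dt$ is therefore $O(2^{-d})$. By (S.7), $\Psi\ne\Phi^*(X_1)$.

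For the representation, interleave the coordinates $y_j(X_1),\ldots,y_j(X_p)$ into one sequence. Each term acting directly on a predictor is linear in this sequence, with coefficients that decay as in Section S4. The rest of the model is a Gevrey map on a finite product of copies of $C^r[0,1]$. So (S.4) holds, and Steps 2–4 of that section apply. Collecting the terms of $F_0$ by predictor gives $F_{01},\ldots,F_{0p}$. The proof of Theorem 5(i) uses only this representation. ∎

## References

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* **7**, 331–368.

Chen, T. and Chen, H. (1995). Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks* **6**, 911–917.

Cohen, A., DeVore, R. and Schwab, C. (2011). Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Analysis and Applications* **9**, 11–47.

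Daniely, A. (2017). Depth separation for neural networks. In *Conference on Learning Theory*.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. In *Conference on Learning Theory*.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M. and Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences* **46**, 129–154.

Hsing, T., Huang, S.-Y. and Morimoto, T. (2026). Function-on-function regression through separable neural operators. arXiv:2608.19070.

Kim, J. S., Staicu, A.-M., Maity, A., Carroll, R. J. and Ruppert, D. (2018). Additive function-on-function regression. *Journal of Computational and Graphical Statistics* **27**, 234–244.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR* **114**, 953–956.

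Limaye, N., Srinivasan, S. and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. In *IEEE Symposium on Foundations of Computer Science*.

Luo, R. and Qi, X. (2024). General nonlinear function-on-function regression via functional universal approximation. *Journal of Computational and Graphical Statistics* **33**.

McLean, M. W., Hooker, G., Staicu, A.-M., Scheipl, F. and Ruppert, D. (2014). Functional generalized additive models. *Journal of Computational and Graphical Statistics* **23**, 249–269.

Mukherjee, A. and Zhu, J. (2011). Reduced rank ridge regression and its kernel extensions. *Statistical Analysis and Data Mining* **4**, 612–622.

Müller, H.-G., Wu, Y. and Yao, F. (2013). Continuously additive models for nonlinear functional regression. *Biometrika* **100**, 607–622.

Nisan, N. and Wigderson, A. (1997). Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity* **6**, 217–234.

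Qi, X. and Luo, R. (2019). Nonlinear function-on-function additive model with multiple predictor curves. *Statistica Sinica* **29**, 719–739.

Rao, A. R. and Reimherr, M. (2023). Modern non-linear function-on-function regression. *Statistics and Computing* **33**. arXiv:2107.14151.

Reimherr, M., Sriperumbudur, B. and Taoufik, B. (2018). Optimal prediction for additive function-on-function regression. *Electronic Journal of Statistics* **12**, 4571–4601.

Scheipl, F., Staicu, A.-M. and Greven, S. (2015). Functional additive mixed models. *Journal of Computational and Graphical Statistics* **24**, 477–501.

Schmidt-Hieber, J. (2021). The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* **137**, 119–126.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Conference on Learning Theory*.

Vardi, G. and Shamir, O. (2020). Neural networks with small weights and depth-separation barriers. In *Advances in Neural Information Processing Systems* **33**.

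Wang, X. and Ruppert, D. (2015). Optimal prediction in an additive functional model. *Statistica Sinica* **25**, 567–589.

Zhang, Y., Lee, J. D. and Jordan, M. I. (2016). $\ell_1$-regularized neural networks are improperly learnable in polynomial time. In *International Conference on Machine Learning*.
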